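\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Parametrizations that give a joint confidence distribution in an autoregressive process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Larsson (2025) defines a joint confidence density as the mixed derivative of an orthant probability of the maximum likelihood estimator. This density depends on the parametrization, and it may be negative. For a Gaussian autoregressive process of order $p$, we ask if the parameters can be chosen so that the negative mass vanishes asymptotically. We prove that this is possible if and only if $p\leq 2$. For $p=2$, we give such a parametrization of the whole stationarity region. For $p\geq 3$, every smooth parametrization fails, even locally. The reason is that no $p-1$ functionally independent parameters have an asymptotic covariance matrix which is free of the remaining parameter.
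\vskip.2cm\noindent
{\it Keywords}: Confidence distributions, Autoregressive processes, Reparametrization, Variance stabilization, Fisher information metric.
\end{abstract}

\section{Introduction}

Suppose that a statistical model has one unknown parameter. The P value of a one sided test, viewed as a function of the hypothesized value, is then often a distribution function. This observation goes back to Fisher (1930), and it is the starting point of the theory of confidence distributions, see Xie and Singh (2013) and Schweder and Hjort (2016). The choice of scale plays no role here, because a monotone transformation of the parameter just transforms the distribution.

With several parameters, matters are more delicate, cf Tukey (1957) and Brillinger (1962). Extending his work on order one (Larsson, 2024), Larsson (2025) proposed to replace the tail probability by an orthant probability, and he applied this to autoregressive processes of order $p$. He showed that a normal approximation of the resulting density has an asymptotically flat implied prior, in the sense of Pawitan and Lee (2021). The theoretical justification of the construction itself was left open.

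An orthant, unlike a half line, depends on the coordinates. Hence, the proposal gives one construction for each parametrization: the coefficients, the partial autocorrelations, the roots, and so on. We ask if at least one of these is asymptotically a probability distribution. The answer is yes for $p\leq2$ and no for all $p\geq 3$.

We know of no earlier work on this question. The closest is the theory of covariance stabilizing transformations. Holland (1973) showed that the asymptotic covariance matrix can locally be made constant if and only if its inverse, here the Fisher information, is a flat metric. See also Hougaard (1984). The curvature of autoregressive models has been studied by e.g.\ Amari (1987), Ravishanker et al (1990) and Tanaka and Komaki (2003), and it rules out a constant covariance matrix already for $p=2$. Our requirement is much weaker. It can be met locally in every two parameter model and in every model of constant curvature, so non flatness does not settle it. Instead, we find an obstruction in the long run behaviour of the geodesics.

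Section 2 presents the construction and the condition that it imposes. The results for the autoregressive model are in section 3, and section 4 contains some final comments. The proofs are collected in three appendices.

\section{Confidence distributions}

Let $\theta=(\theta_1,...,\theta_p)'$ vary in an open set $\Theta$, and let $\hat\theta$ be the maximum likelihood estimator (MLE) from $n$ observations. Say that $\sqrt n(\hat\theta-\theta)$ is asymptotically $N(0,\Sigma(\theta))$. Writing $x$ for the observed value $\hat\theta_{obs}$, the confidence distribution function and the confidence density of Larsson (2025) are
\begin{equation}
C_n(\theta;x)=P_\theta(\hat\theta_1\geq x_1,...,\hat\theta_p\geq x_p),\qquad
c_n(\theta;x)=\frac{\partial^pC_n(\theta;x)}{\partial\theta_1\cdots\partial\theta_p}.\label{C}
\end{equation}
His approximate confidence density, $\tilde c_n(\theta;x)$, is the density of $N(x,n^{-1}\Sigma(x))$.

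Let $c_n^-=\max(-c_n,0)$. We call the parametrization {\it proper} if every true value $\theta_0\in\Theta$ has a compact neighbourhood $B$ such that, in $P_{\theta_0}$ probability,
$$\int_Bc_n^-(\theta;\hat\theta_{obs})\,d\theta\to0\quad\text{as }n\to\infty.$$
This is a modest demand. It only asks that, close to the true value, the confidence is approximately a positive measure.

To see intuitively what it means, take $p=2$. When $\theta_2$ is well above $x_2$, the event $\hat\theta_2\geq x_2$ is almost certain. As a function of $\theta_1$, $C_n$ is then close to the distribution function of $N(x_1,n^{-1}\Sigma_{11}(x_1,\theta_2))$. Thus, the confidence in the strip between two such values of $\theta_2$ is a difference of two normal laws, and this is non negative only if they coincide. For general $p$, we are led to the condition
\begin{equation}
\frac{\partial\Sigma_{ij}}{\partial\theta_k}=0\quad\text{whenever }k\notin\{i,j\},\label{cond}
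\end{equation}
where $i=j$ is allowed. The approximation $\tilde c_n$ hides this effect, because it keeps the covariance matrix fixed at $\Sigma(x)$.

Condition (\ref{cond}) does not force the metric $\Sigma^{-1}$ to be flat. For example, use the distances to $p$ suitably placed points as local coordinates. Then $\Sigma_{ii}=1$, which gives (\ref{cond}) for $p=2$. If the curvature is constant, the law of cosines expresses $\Sigma_{ij}$ in terms of $\theta_i$ and $\theta_j$, and (\ref{cond}) holds for any $p$.

\section{The autoregressive model}

\subsection{Preliminaries}

Let
$$Y_t=\phi_1Y_{t-1}+...+\phi_pY_{t-p}+\varepsilon_t,\quad t=1,...,n,$$
where $Y_0=...=Y_{1-p}=0$ and the $\varepsilon_t$ are independent $N(0,\sigma^2)$. In regression form, ${\bf y}={\bf X}\phi+\varepsilon$, and the MLE is $\hat\phi=({\bf X}'{\bf X})^{-1}{\bf X}'{\bf y}$. Its distribution is free of $\sigma^2$, so we put $\sigma^2=1$.

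Let $\Phi$ be the companion matrix, with first row $\phi'$ and ones on the subdiagonal, and let $\delta=(1,0,...,0)'$. The stationarity region $\cS$ is the set of $\phi$ for which all eigenvalues of $\Phi$ are inside the unit circle. For $\phi\in\cS$, the asymptotic covariance matrix of $\sqrt n(\hat\phi-\phi)$ is
\begin{equation}
\Omega=\Gamma^{-1},\qquad\Gamma=\sum_{j=0}^\infty\Phi^j\delta\delta'(\Phi')^j,\label{Gamma}
\end{equation}
where $\Gamma$ is the Fisher information per observation.

By a {\it parametrization}, we mean a $C^\infty$ diffeomorphism $\theta=\psi(\phi)$ from a non empty open subset of $\cS$ onto an open set $\Theta\subset\RR^p$. We put $\hat\theta=\psi(\hat\phi)$, and give $\hat\theta$ some fixed value in $\Theta$ if $\hat\phi$ is outside the domain of $\psi$. With $\dot\psi$ as the Jacobian matrix, $\Sigma=\dot\psi\Omega\dot\psi'$. Since sign changes are allowed, all $2^p$ choices of orthant in (\ref{C}) are covered.

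\subsection{Confidence density function}

Our first result makes the intuition of section 2 precise. It concerns the exact, finite sample density $c_n$.

\begin{proposition}\label{p1}
A parametrization is proper if and only if (\ref{cond}) holds on $\Theta$. More precisely, let $\theta_0\in\Theta$ be the true value.

(a) If (\ref{cond}) holds on $\Theta$, then for every compact $B\subset\Theta$, in probability,
$$\int_B\left|c_n(\theta;\hat\theta_{obs})-\tilde c_n(\theta;\hat\theta_{obs})\right|d\theta\to0.$$

(b) If (\ref{cond}) fails at $\theta_0$, then for every compact neighbourhood $B\subset\Theta$ of $\theta_0$, there is a constant $b>0$ such that
\begin{equation}
P_{\theta_0}\left\{\int_Bc_n^-(\theta;\hat\theta_{obs})\,d\theta>b\right\}\to1.\label{neg}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix 1.
\end{proof}

\subsection{Orders one and two}

For $p=1$, condition (\ref{cond}) is empty. For $p=2$, it says that each variance is free of the other parameter. Here,
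\begin{equation}
\Omega=\begin{pmatrix}1-\phi_2^2&-\phi_1(1+\phi_2)\\-\phi_1(1+\phi_2)&1-\phi_2^2\end{pmatrix},\label{Omega2}
\end{equation}
so the coefficients do not qualify. Neither do the partial autocorrelations. To see this, write them as
$$\frac{\phi_1}{1-\phi_2}=\cos2\alpha,\qquad\phi_2=\cos2\beta,$$
so that $\cS$ corresponds to $0<\alpha,\beta<\pi/2$. By (\ref{Omega2}), the covariance matrix for $(2\alpha,2\beta)$ is
\begin{equation}
\operatorname{diag}(\cot^2\beta,\ 1),\label{diag}
\end{equation}
and the first variance depends on the second parameter.

However, we may keep $\phi_2$ and replace the other parameter. For $0<\kappa<\beta$, let $\tau=\arccos(\cos\beta/\cos\kappa)$, and consider the equation
\begin{equation}
\alpha=\arccos\left(\frac{\tan\kappa}{\tan\beta}\right)-\tau\sin\kappa.\label{kappa}
\end{equation}

\begin{proposition}\label{p2}
Let $p=2$. For each $\phi\in\cS$, equation (\ref{kappa}) has a unique solution $\kappa\in(0,\beta)$, and
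\begin{equation}
\theta_1=2\tau\cos\kappa,\qquad\theta_2=\phi_2\label{theta}
\end{equation}
is a parametrization of all of $\cS$ with $\Sigma_{11}=1$ and $\Sigma_{22}=1-\theta_2^2$. Hence, it is proper.
\end{proposition}
\begin{proof}
See Appendix 2.
\end{proof}

Geometrically, $\theta_1$ is the information length of the geodesic from $\phi$ that meets the unit root line $\phi_1+\phi_2=1$ at a right angle. Note also that for given $\sigma^2$, a flat prior gives the posterior $N(\hat\phi_{obs},\sigma^2({\bf X}'{\bf X})^{-1})$. Transformed to $\theta$, this differs from $\tilde c_n$ by $o_p(1)$ in total variation. Thus, in the parametrization (\ref{theta}), the exact confidence density and the flat prior posterior agree asymptotically, in total variation on compact sets.

\subsection{Higher orders}

For $p\geq3$, condition (\ref{cond}) cannot be met for even one value of $k$.

\begin{proposition}\label{p3}
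Let $p\geq3$. There is no parametrization, of any non empty open subset of $\cS$, such that $\partial\Sigma_{ij}/\partial\theta_p=0$ identically for all $i,j<p$.
\end{proposition}
\begin{proof}
See Appendix 3.
\end{proof}

In words, however we choose $p-1$ focus parameters, their asymptotic covariance matrix depends on the nuisance parameter. In geometric language, no open part of the model has a Riemannian submersion onto a manifold of dimension $p-1$. In particular, the information metric has no continuous symmetries, even locally, in contrast to (\ref{diag}), which is free of $\alpha$.

We may now answer the question of the introduction.

\begin{theorem}\label{main}
The autoregressive model of order $p$ has a proper parametrization if and only if $p\leq2$. If $p\geq3$, then for every parametrization, the conclusion (\ref{neg}) of Proposition \ref{p1}(b) holds for an open and dense set of true values $\theta_0\in\Theta$.
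\end{theorem}
\begin{proof}
For $p\leq2$, use Propositions \ref{p1} and \ref{p2}. For $p\geq3$, the set where (\ref{cond}) holds is closed in $\Theta$, and by Proposition \ref{p3} it has empty interior. Apply Proposition \ref{p1}(b) on its complement.
\end{proof}

\section{Concluding remarks}

We have found that the orthant construction can be justified asymptotically for a second order process, provided that the first coefficient is replaced by the parameter $\theta_1$ of (\ref{theta}). From order three on, no smooth change of parameters removes the negative mass. This does not affect regions based on $\tilde c_n$ or on the Wald statistic, which only need asymptotic normality.

Our results concern compact subsets of the stationarity region, and parametrizations that depend neither on $n$ nor on the data. It remains to study how (\ref{theta}) performs in small samples and close to a unit root. It would also be interesting to classify the models with three or more parameters in which (\ref{cond}) can be solved.

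\section*{Appendix 1: Proof of proposition \ref{p1}}

Let $\varphi(\cdot\,;\Sigma)$ be the $N(0,\Sigma)$ density, and let $F(\theta,u)$ be the distribution function of $N(0,\Sigma(\theta))$ at $u$. For $S\subset\{1,...,p\}$, a superscript $S$ denotes one differentiation with respect to each $u_j$, $j\in S$, and each $\theta_k$, $k\notin S$.

\begin{lemma}\label{smooth}
Let $B\subset\Theta$ be a compact rectangle with interior points. There are smooth functions $F_n$ on $B\times\RR^p$ such that, uniformly in $\theta\in B$ and $x$,
\begin{equation}
c_n(\theta;x)=\sum_Sn^{|S|/2}F_n^S\{\theta,\sqrt n(\theta-x)\}+o(1).\label{expand}
\end{equation}
Moreover, $F_n^S\to F^S$ uniformly, and $(1+|u_S|)^q|F_n^S(\theta,u)|$ is uniformly bounded for each $q$.
\end{lemma}
\begin{proof}
We use Gaussian integration by parts, cf Nualart (2006), section 2.1. Let $\nabla$ be the gradient with respect to $\varepsilon\sim N(0,I_n)$. Call a sequence of smooth functions $W=W_n(\theta,\varepsilon)$ {\it tame} if, for all $k$, $a$ and $q<\infty$, the Euclidean norm of the array $\nabla^k\partial_\theta^aW$ is bounded in $L^q$, uniformly in $n$ and $\theta\in B$.

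Tameness is preserved by sums, products, $\partial_\theta$, composition with smooth functions having bounded derivatives, and $(W,\tilde W)\mapsto(\nabla W)'\nabla\tilde W$. It is also preserved by $\mathcal LW=\varepsilon'\nabla W-\tr\nabla^2W$. Indeed, for $1<q<\infty$, the $L^q$ norm of $\nabla^k\mathcal LW$ is at most a constant, free of $n$, times the sum of the $L^q$ norms of $W,\nabla W,...,\nabla^{k+2}W$ (Meyer's inequalities; Nualart, 2006, section 1.5). Finally, $n^{-1/2}(\varepsilon'A\varepsilon-\tr A)$ is tame if $A$ and all its $\theta$ derivatives are uniformly bounded in operator norm.

Column $j$ of ${\bf X}$ is $A_j\varepsilon$, where $A_j$ is a strictly lower triangular Toeplitz matrix. Its entries and their $\theta$ derivatives decay geometrically away from the diagonal, uniformly on $B$. Hence, $s=n^{-1/2}{\bf X}'\varepsilon$ is tame. Writing $T$ for any array with tame entries, we also have
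$$\hat\Gamma=n^{-1}{\bf X}'{\bf X}=\Gamma+n^{-1/2}T,$$
$$(\nabla s_i)'\nabla s_j=n^{-1}\varepsilon'(A_i+A_i')(A_j+A_j')\varepsilon=2\Gamma_{ij}+n^{-1/2}T.$$
When $\hat\Gamma-\Gamma$ and $n^{-1/2}s$ are small, Taylor's formula shows that $\sqrt n(\hat\theta-\theta)$ equals
$$Z=\Xi(\theta,\hat\Gamma-\Gamma,n^{-1/2}s)s,$$
where $\Xi$ is smooth and $\Xi(\theta,0,0)=\dot\psi\Omega$. We define $Z$ everywhere by taking $\Xi$ with compact support. Then $Z=\dot\psi\Omega s+n^{-1/2}T$, and the matrix $\gamma$ with entries $(\nabla Z_i)'\nabla Z_j$ equals $2\Sigma+n^{-1/2}T$.

Let $w$ be a smooth cutoff function of $(\hat\Gamma-\Gamma,n^{-1/2}s,\gamma-2\Sigma)$ that equals one in a neighbourhood of the origin. Take its support so small that $Z=\sqrt n(\hat\theta-\theta)$ and $\gamma\geq\Sigma$ there. By Markov's inequality, the argument of $w$ leaves this neighbourhood with probability $O(n^{-q})$ for all $q$. Define
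$$F_n(\theta,u)=E\left(w1\{Z+u\geq0\}\right).$$
With $L$ as the likelihood and $\varepsilon={\bf y}-{\bf X}\phi$ inserted in $w$,
$$C_n(\theta;x)-F_n\{\theta,\sqrt n(\theta-x)\}=\int_{\hat\theta\geq x}(1-w)L\,d{\bf y}.$$
The domain of integration is free of $\theta$. Each $\theta$ derivative of $(1-w)L$, divided by $L$, has an $L^2$ norm of at most polynomial order in $n$, and it vanishes outside the rare event above. The Cauchy--Schwarz inequality and the chain rule give (\ref{expand}), once we know that $F_n$ is smooth.

Let $W$ be tame and zero outside the support of $w$, and let $\gamma^{jk}$ be the entries of $\gamma^{-1}$. For smooth $h$ with bounded derivatives, integration by parts gives $E\{W\partial_jh(Z+u)\}=E\{W^{(j)}h(Z+u)\}$, where
$$W^{(j)}=\sum_k\left[W\gamma^{jk}\mathcal LZ_k-\{\nabla(W\gamma^{jk})\}'\nabla Z_k\right]$$
is of the same kind as $W$. By iteration, each derivative of $E\{wh(Z+u)\}$ with respect to $(\theta,u)$ equals $E\{Wh(Z+u)\}$ for a tame $W$ that does not depend on $h$ or $u$. Let $h$ tend boundedly to the indicator of the orthant. It follows that $F_n$ is smooth, and that each of its derivatives is uniformly bounded.

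If we differentiate with respect to $u_j$, the factor $1\{Z_j+u_j\geq0\}$ may first be replaced by $-1\{Z_j+u_j<0\}$, since the difference is constant. Choosing according to the sign of $u_j$, we bound $|F_n^S|$ by a constant times $P(|Z_j|\geq|u_j|)^{1/2}$ for each $j\in S$. This gives the stated decay.

A linear combination of the $s_j$ is a centered Gaussian quadratic form whose matrix has operator norm $O(n^{-1/2})$, and $E(ss')\to\Gamma$. Hence, $Z$ is asymptotically $N(0,\Sigma)$. So $F_n\to F$, uniformly in $u$ by P\'olya's theorem and in $\theta$ by equicontinuity. Since all derivatives are uniformly bounded, they converge uniformly as well.
\end{proof}

Because $\hat\theta_{obs}\to\theta_0$ in probability, it is enough to consider non random sequences $x=x_n\to\theta_0$. By covering $B$ in (a) and shrinking it in (b), we may take $B$ to be a rectangle. Fix $u_S$, and let $u_k\to\pm\infty$ for each $k\notin S$. Uniformly on $B$, $F^S(\theta,u)$ then tends to
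\begin{equation}
\Big(\prod_{k\notin S}\frac{\partial}{\partial\theta_k}\Big)\varphi\{u_S;\Sigma_{SS}(\theta)\}\label{ridge}
\end{equation}
if all the signs are plus, and to zero otherwise. For empty $S$, read $\varphi=1$.

To prove (a), integrate the absolute value of term $S$ in (\ref{expand}) and substitute $u_S=\sqrt n(\theta_S-x_S)$, which cancels $n^{|S|/2}$. For almost all values of the other $\theta_k$, we have $\sqrt n(\theta_k-x_k)\to\pm\infty$. If $|S|<p$, then (\ref{ridge}) is zero by (\ref{cond}), so the integral tends to zero by dominated convergence. After the same substitution, both $\tilde c_n$ and the term with $|S|=p$ tend to $\varphi\{u;\Sigma(\theta_0)\}$, with an integrable bound. This proves (a).

To prove (b), let (\ref{cond}) fail at $\theta_0$ for the index $k$, and let $S$ consist of all other indices. Fix $u_S$ and $\theta_k>\theta_{0k}$, and put $\theta_S=x_S+n^{-1/2}u_S$. By Lemma \ref{smooth}, the terms of (\ref{expand}) whose index set contains $k$ tend to zero, and
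$$n^{-(p-1)/2}c_n(\theta;x)\to\frac{\partial}{\partial\theta_k}\varphi\{u_S;\Sigma_{SS}(\theta_{0S},\theta_k)\}.$$
As a function of $u_S$, the limit has integral zero and second moments $\partial\Sigma_{SS}/\partial\theta_k$. Hence, its negative part is nonzero for all $\theta_k$ close to $\theta_{0k}$. By Fatou's lemma, $\liminf\int_Bc_n^-d\theta$ is at least a positive constant that does not depend on the sequence $x_n$. This proves (b).

\section*{Appendix 2: Proof of proposition \ref{p2}}

Denote the right hand side of (\ref{kappa}) by $a(\kappa,\beta)$, and let $\rho=(\sin^2\beta-\sin^2\kappa)^{1/2}$. We have $\partial\tau/\partial\kappa=-\cos\beta\tan\kappa/\rho$ and $\partial\tau/\partial\beta=\sin\beta/\rho$. This yields
\begin{align*}
\frac{\partial a}{\partial\kappa}&=-\cos\kappa\left(\tau+\frac{\cos\beta}{\rho}\right),&
\frac{\partial a}{\partial\beta}&=\frac{\sin\kappa\cos^2\beta}{\rho\sin\beta},\\
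\frac{\partial(\tau\cos\kappa)}{\partial\kappa}&=-\sin\kappa\left(\tau+\frac{\cos\beta}{\rho}\right),&
\frac{\partial(\tau\cos\kappa)}{\partial\beta}&=\frac{\cos\kappa\sin\beta}{\rho}.
\end{align*}
As $\kappa$ goes from $0$ to $\beta$, $a$ decreases from $\pi/2$ to $0$ with a negative derivative. Hence, (\ref{kappa}) defines $\kappa$ uniquely, as a smooth function of $(\alpha,\beta)$. Since $\rho^2=\cos^2\kappa\sin^2\beta-\sin^2\kappa\cos^2\beta$, the four derivatives give
$$d\theta_1=\tan\kappa\ d(2\alpha)+(1-\tan^2\kappa\cot^2\beta)^{1/2}\,d(2\beta).$$
Thus, $\partial\theta_1/\partial\alpha>0$ for fixed $\beta$, so (\ref{theta}) is a diffeomorphism of $\cS$ onto its image. By (\ref{diag}),
$$\Sigma_{11}=\tan^2\kappa\cot^2\beta+(1-\tan^2\kappa\cot^2\beta)=1,$$
and $\Sigma_{22}=1-\theta_2^2$ by (\ref{Omega2}).

\section*{Appendix 3: Proof of proposition \ref{p3}}

Assume that such a parametrization exists. The geodesic flow of the information metric is the Hamiltonian flow of $\xi'\Omega(\phi)\xi/2$ on the space of pairs $(\phi,\xi)$. In the coordinates $\theta$, with conjugate momenta $\nu=(\dot\psi')^{-1}\xi$, one of Hamilton's equations is
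$$\frac{d\nu_p}{dt}=-\frac12\sum_{i,j}\frac{\partial\Sigma_{ij}}{\partial\theta_p}\nu_i\nu_j.$$
By assumption, the right hand side is a multiple of $\nu_p$. Hence, the hypersurface $\cH=\{\nu_p=0\}$ is locally invariant under the flow (cf Reinhart, 1959). For each fixed $\phi$, it is a linear hyperplane of $\xi$ values. We will show that no hypersurface has both these properties.

The first three steps give coordinates in which the flow is linear. The fourth step follows the flow for a long time to obtain a matrix identity, and the fifth shows that this identity is impossible.

We borrow three known devices, and derive what we need of them. Stable polynomials are represented by truncated orthogonal matrices, as in Hanzon and Peeters (2000) and Killip and Kozhan (2017). The flow on the group is of a type solved by Jurdjevic (2001); for its reduction by conjugation, see D'Alessandro and Sheller (2019). The use of eigenvalues of nested blocks as action variables comes from Thimm (1981) and Guillemin and Sternberg (1983).

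\subsection*{Step 1: Orthogonal matrices}

Let $e$ be the first unit vector of $\RR^{p+1}$. We identify $e^\perp$ with $\RR^p$, and $O(p)$ with the orthogonal matrices that fix $e$. For a matrix $V$ of size $p+1$, let $V_\circ$ be its lower right $p\times p$ block, padded with zeros when needed. Let $\fg$ be the real skew symmetric matrices of size $p+1$, with $\langle V,W\rangle=\tr(V'W)/2$, and let $\fk=\{V_\circ:V\in\fg\}$. Write $[V,W]=VW-WV$ and $x\wedge y=xy'-yx'$.

An orthogonal or skew symmetric matrix $V$ is called {\it cyclic} if none of its complex eigenvectors is orthogonal to $e$. Equivalently, $e,Ve,...,V^pe$ is a basis.

For $U\in SO(p+1)$, let $(b,A)$ be its last $p$ rows, with $A=U_\circ$, and define $\phi=\pi(U)$ by
$$\det(I-zA)=1-\phi_1z-...-\phi_pz^p.$$
The contraction $A$ has an eigenvalue of modulus one exactly when $U$ has an eigenvector orthogonal to $e$. Thus, $U$ is cyclic if and only if $\phi\in\cS$.

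In that case, $AA'+bb'=I$ gives $\sum_jA^jbb'(A')^j=I$, so $b,Ab,...,A^{p-1}b$ is a basis. Hence, there is a unique $T$ with $A=T\Phi T^{-1}$ and $b=T\delta$. By (\ref{Gamma}), $T\Gamma T'=I$, i.e.\ $T=R\Gamma^{-1/2}$ with $R\in O(p)$. Conversely, each $(\phi,R)\in\cS\times O(p)$ gives $p$ orthonormal rows $(b,A)$, which have a unique completion in $SO(p+1)$. So $(\phi,R)$ are coordinates for the cyclic $U$, and varying $R$ amounts to conjugating $U$ by $O(p)$.

Identify a covector at $U$ with the $M\in\fg$ for which it acts as $UV\mapsto\langle M,V\rangle$. The covectors that annihilate the conjugation directions form the linear space
$$L_U=\{M\in\fg:(UMU')_\circ=M_\circ\}.$$
Let $M(U,\xi)$ be the differential of $\xi'\pi$ at $U$. It is polynomial in $U$ and linear in $\xi$, and it lies in $L_U$ for all $U$. For cyclic $U$, the map $\xi\mapsto M(U,\xi)$ is a bijection from $\RR^p$ onto $L_U$.

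The direction $U(e\wedge x)$, $x\perp e$, changes $A$ by $bx'=T(\delta x'T)T^{-1}$, so it changes $\phi$ by $T'x$. For $M=M(U,\xi)$, this means that $M-M_\circ=e\wedge T\xi$, and
\begin{equation}
|M-M_\circ|^2=\xi'T'T\xi=\xi'\Omega\xi.\label{ham}
\end{equation}
Now consider the Hamiltonian $|M-M_\circ|^2/2$ on all pairs $(U,M)$. It is left invariant, so Hamilton's equations are $\dot U=U(M-M_\circ)$ and $\dot M=[M_\circ,M]$. The solution is $(Ue^{tM}e^{-tM_\circ},e^{tM_\circ}Me^{-tM_\circ})$.

For cyclic $U$, the condition $M\in L_U$ says that the momenta conjugate to $R$ vanish. By (\ref{ham}), the Hamiltonian there is $\xi'\Omega\xi/2$, which is free of $R$. Hence, the condition is preserved, and $(\phi,\xi)$ follows the geodesic flow. After conjugation by $e^{-tM_\circ}$, this flow is represented by
\begin{equation}
(U,M)\mapsto(e^{-tM_\circ}Ue^{tM},M).\label{flow}
\end{equation}

\subsection*{Step 2: A regular point of $\cH$}

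\begin{lemma}\label{reg}
If $p\geq3$ and $U$ is cyclic, then every linear hyperplane $H$ of $L_U$ contains a cyclic matrix.
\end{lemma}
\begin{proof}
The eigenvalues $\zeta_a$ of $U$ are simple. Choose unit eigenvectors $v_a$ with $u_a=e'v_a>0$ and $v_{-a}=\bar v_a$, where $a=\pm1,...,\pm r$ and $r=\lceil p/2\rceil$. For even $p$, there is also the index $a=0$, with $\zeta_0=1$. No other eigenvalue is real, because $\det U=1$.

The space $L_U$ contains the space $\cZ$ of matrices $Z$ with $Zv_a=iz_av_a$, where $z_{-a}=-z_a$ is real. It also contains $e\wedge U'e$, whose entries in the basis $(v_a)$ are
\begin{equation}
u_au_b(\zeta_b-\bar\zeta_a).\label{entries}
\end{equation}
If some $Z\in H\cap\cZ$ has distinct $z_a$, it is cyclic. Otherwise, $H\cap\cZ=\{z_a=z_b\}$ for some $a\neq b$. Then $H+\cZ=L_U$, so $H$ contains a matrix $V=e\wedge U'e+Z_0$ with $Z_0\in\cZ$.

A non cyclic $M\in\fg$ has a null vector or an invariant real plane orthogonal to $e$. We show that within $H$, the first possibility is confined to a proper algebraic subset, and the second to a proper closed subset. This is enough.

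\smallskip
{\it Null vectors, $p$ odd.} We claim that every hyperplane $H$ contains a non singular matrix. If not, $H\cap\cZ=\{z_a=0\}$ for some $a>0$. Take $Z$ in this set with all other $z_b\neq0$. For small $s$, the Schur complement of $Z+sV$ on the kernel of $Z$ is a singular skew symmetric $2\times2$ matrix, so it is zero. The $s^2$ term of its $(a,a)$ entry gives
$$\sum_{b>0,\ b\neq a}\frac{|V_{ab}|^2-|V_{a,-b}|^2}{z_b}=0.$$
The sum is not empty, since $r\geq2$, and the $z_b$ are arbitrary. By (\ref{entries}), we get $|\zeta_b-\bar\zeta_a|=|\bar\zeta_b-\bar\zeta_a|$. This is impossible, as neither $\zeta_a$ nor $\zeta_b$ is real.

\smallskip
{\it Null vectors, $p$ even.} It suffices to find $M\in H$ with a non singular block $M_\circ$. Let $e_1\in e^\perp$ be a unit normal of $\mathcal E=e^\perp\cap(Ue)^\perp$. The matrix $U'$ maps $\mathcal E$ isometrically into $e^\perp$, and we extend this map to $U_1'\in SO(p)$. An eigenvector of $U_1$ orthogonal to $e_1$ would be an eigenvector of $U$ orthogonal to $e$. So $U_1$ is cyclic with respect to $e_1$, and the corresponding space $L_{U_1}$ has dimension $p-1$.

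By the definitions, $M\mapsto M_\circ$ maps $L_U$ into $L_{U_1}$. An element of its kernel is $e\wedge x$ with $x\perp e$ and $Ux\in\operatorname{span}(e,Ue)$, so the kernel has dimension at most one. Hence, the image of $H$ contains a hyperplane of $L_{U_1}$. The odd case, for the order $p-1\geq3$, gives a non singular $M_\circ$.

\smallskip
{\it Invariant planes.} The set of $M$ with an invariant plane orthogonal to $e$ is closed, so we only need one $M\in H$ without such a plane. Take a generic $Z\in H\cap\cZ$. If $p$ is odd and the relation is $z_a=0$, then the largest invariant subspace of $Z$ orthogonal to $e$ is a line, and $M=Z$ will do.

In the remaining cases, $Z$ has a multiple eigenspace $\cF$, spanned either by $v_a,v_b$ with $|a|\neq|b|$, or by $v_a,v_0,v_{-a}$. Apart from $\cF$ and its conjugate, all eigenspaces are lines. The largest invariant subspace of $Z$ orthogonal to $e$ is then a plane. Let $\Pi$ be the projection on it, and let a tilde denote compression to $\cF$, or projection on $\cF$ for vectors. Then $\tilde\Pi$ projects on the orthogonal complement of $\tilde e$ in $\cF$.

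Suppose that for each $s\neq0$, $Z+sV$ has an invariant plane orthogonal to $e$, with projection $\Pi_s$. By compactness, $\Pi_s\to\Pi$ as $s\to0$. Compress $[Z+sV,\Pi_s]=0$ to $\cF$, where $Z$ is scalar, divide by $s$ and let $s\to0$. We get $[\tilde V,\tilde\Pi]=0$, so $\tilde e$ is an eigenvector of $\tilde V$. But by (\ref{entries}), with $c$ and $d$ running over the indices of $\cF$,
$$\operatorname{Re}\frac{(\tilde V\tilde e)_c}{u_c}=\sum_du_d^2\operatorname{Re}\zeta_d-|\tilde e|^2\operatorname{Re}\zeta_c,$$
which is not constant in $c$. This is a contradiction.
\end{proof}

\subsection*{Step 3: Coordinates in which the flow is linear}

A matrix $M\in\fg$ is cyclic if and only if the eigenvalues of $iM$ and of the block $iM_\circ$ interlace strictly. In that case, let $\lambda_1>...>\lambda_r$ and $\lambda_{r+1}>...>\lambda_p$ be their respective positive eigenvalues. Then
$$M=\sum_{j\leq r}\lambda_jE_j,\qquad M_\circ=\sum_{j>r}\lambda_jE_j,$$
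where each $E_j$ is the generator of a plane rotation. By first order perturbation theory, $E_j$ is the gradient of $\lambda_j$ at $M$.

Gram--Schmidt orthogonalization of $e,Me,...,M^pe$ gives a unique representation $M=RJR'$, with $R\in O(p)$ and $J$ skew tridiagonal with positive subdiagonal. The $p$ free entries of $J$ are analytic functions of the moments $e'M^je$. These are in turn polynomials in $\lambda$, because
$$e'(zI-M)^{-1}e=\frac{\det(zI_p-M_\circ)}{\det(zI-M)}.$$
Hence, $(R,\lambda)$ are analytic coordinates for the cyclic $M$. In particular, the kernel of $d\lambda$ at $M$ is $[\fk,M]$. Its orthogonal complement,
$$\Lambda_M=\{V\in\fg:[M,V]_\circ=0\},$$
has the basis $E_1,...,E_p$. Counting dimensions, $V\mapsto[M,V]_\circ$ maps $\fg$ onto $\fk$.

Next, let $U\in SO(p+1)$, not necessarily cyclic, and let $M\in L_U$ be cyclic. Then $UMU'$ has the same $\lambda$ as $M$, so $UMU'=RMR'$ for a unique $R\in O(p)$, which depends analytically on $(U,M)$. Here, $R$ commutes with $M_\circ$, and $R'U$ commutes with $M$. Each of them therefore consists of rotations in the corresponding planes, and of a sign on the kernel, if there is one. Only one of $M$ and the block $M_\circ$ has a kernel, so $\det U=1$ makes this sign positive. Thus,
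\begin{equation}
U=U(\omega)=\exp\Big(-\sum_{j>r}\omega_jE_j\Big)\exp\Big(\sum_{j\leq r}\omega_jE_j\Big)\label{Uomega}
\end{equation}
for a unique $\omega$ in the torus $(\RR/2\pi\mathbb Z)^p$, again analytic in $(U,M)$. Conversely, $M\in L_{U(\omega)}$ for every $\omega$.

It follows that $(\lambda,\omega)$ are analytic coordinates for such pairs $(U,M)$, up to conjugation. Where $U$ is cyclic too, they are coordinates for $(\phi,\xi)$. By (\ref{flow}), the geodesic flow is
\begin{equation}
(\lambda,\omega)\mapsto(\lambda,\omega+t\lambda).\label{linear}
\end{equation}

We need one more fact. Fix a cyclic $M$, and call $\omega$ {\it good} if $U(\omega)$ is cyclic and $d\lambda$, taken at $M$, maps $L_{U(\omega)}$ onto $\RR^p$.

\begin{lemma}\label{limit}
For each $Y\in\Lambda_M$ close to $M$, the space $\Lambda_Y$ is a limit of spaces $L_{U(\omega)}$ with good $\omega$. In particular, good $\omega$ exist.
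\end{lemma}
\begin{proof}
Since $Y$ is a combination of the $E_j$, (\ref{Uomega}) gives matrices $U_s=U(s\omega)=I+sY+O(s^2)$. The vectors $\{(U_s-I)/s\}^je$, $0\leq j\leq p$, tend to the basis $Y^je$, so $U_s$ is cyclic for small $s\neq0$. The space $L_{U_s}$ is the kernel of $V\mapsto s^{-1}(U_sVU_s'-V)_\circ$, and this map tends to the surjection $V\mapsto[Y,V]_\circ$. Hence, $L_{U_s}\to\Lambda_Y$. Finally, $d\lambda$ is bijective on $\Lambda_M$, and thus on all nearby $p$ dimensional spaces.
\end{proof}

\subsection*{Step 4: A necessary identity}

\begin{lemma}\label{identity}
There are a cyclic $M$, a vector $m\neq0$ with $m'\lambda(M)=0$, and a quadratic form $Q$ on $\RR^p$, such that the following holds for $f=m'\lambda$. For all $Y\in\Lambda_M$ close to $M$ and all $V\in\Lambda_Y$ with $df(V)=0$,
\begin{equation}
d^2f(V,V)=Q\{d\lambda(V)\},\label{key}
\end{equation}
where all differentials are taken at $M$.
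\end{lemma}
\begin{proof}
By Lemma \ref{reg}, a non empty open part of $\cH$ is covered by the coordinates $(\lambda,\omega)$. We will choose a point $(\lambda^0,\omega^0)$ in this part, and take $M$ with $\lambda(M)=\lambda^0$. By Lemma \ref{limit}, it is enough to prove (\ref{key}) for good $\omega$ and $V\in L_{U(\omega)}$ with $df(V)=0$. Every such $V$ has the form
\begin{equation}
V=df(V_1)V_2-df(V_2)V_1,\qquad V_i=M\{U(\omega),\xi_i\}.\label{Vform}
\end{equation}
We use the following consequence of the linearity of $\nu_p$ in $\xi$: if a line $s\mapsto(U,M+sV)$, $V\in L_U$, is tangent to $\cH$, then it lies in $\cH$.

\smallskip
{\it Case 1: all $\partial/\partial\omega_j$ are everywhere tangent to this part of $\cH$.} Locally, $\cH=\{G(\lambda)=0\}$, with gradient $m\neq0$ at $\lambda^0$. Scaling $\xi$ preserves $\cH$ and scales $\lambda$, so $m'\lambda^0=0$. Let $\omega$ be close to $\omega^0$, and let $V$ be as in (\ref{Vform}). The line in the direction $V$ is tangent to $\cH$, so $G\{\lambda(M+sV)\}=0$ for small $s$. Differentiating twice gives (\ref{key}) with $Q=-d^2G$. For fixed $\xi_1$ and $\xi_2$, both sides are analytic in $\omega$. Hence, they agree on the whole torus.

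\smallskip
{\it Case 2: some $\partial/\partial\omega_l$ is not tangent at some point.} Locally, $\cH=\{G=0\}$, where $G$ equals $\omega_l$ minus a function of the other $2p-1$ coordinates. Then $\lambda$ ranges over an open set, and we choose $(\lambda^0,\omega^0)\in\cH$ with rationally independent $\lambda_j^0$. Let $m$ be the gradient of $G$ with respect to $\omega$ at this point. Then $m_l=1$, and invariance under (\ref{linear}) gives $m'\lambda^0=0$.

For any real $t$, put $U_t=U(\omega^0+t\lambda^0)$. Given $\xi$, let $W=M(U_t,\xi)$, and let $(\lambda(s),\omega(s))$ be the coordinates of $(U_t,M+sW)$. Denote by $\ell_t(\xi)$ and $q_t(\xi)$ the first and second derivatives at $s=0$ of
$$G\{\lambda(s),\omega(s)-t\lambda(s)\}.$$
At $s=0$, the argument of $G$ is $(\lambda^0,\omega^0)$, whatever $t$ is. So $\ell_t$ and $q_t$ are a linear and a quadratic form in $\xi$, which involve $G$ only through its first two derivatives at this single point. In particular, they are analytic in $t\in\RR$.

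For small $t$, invariance shows that $G(\lambda,\omega-t\lambda)=0$ is a local equation of $\cH$. Then $\ell_t(\xi)=0$ implies $q_t(\xi)=0$, and so
\begin{equation}
q_t\{\ell_t(\xi_1)\xi_2-\ell_t(\xi_2)\xi_1\}=0\quad\text{for all }\xi_1,\xi_2.\label{allt}
\end{equation}
By analyticity, (\ref{allt}) holds for all real $t$, although the geodesic may have left the domain of $\psi$.

The derivatives of $\lambda(s)$ and $\omega(s)$ at $s=0$ are continuous functions of $\xi$ and of the point $\omega^0+t\lambda^0$ on the torus, so they are bounded for bounded $\xi$. With $w=d\lambda(W)$, the chain rule gives, as $t\to\infty$,
\begin{equation}
\ell_t(\xi)=-t\,df(W)+O(1),\qquad q_t(\xi)=t^2w'G_{\omega\omega}w+O(t),\label{lead}
\end{equation}
where subscripts on $G$ denote second derivatives at $(\lambda^0,\omega^0)$. If $G_{\omega\omega}=0$, it gives more precisely
\begin{equation}
q_t(\xi)=-t\{d^2f(W,W)+2w'G_{\lambda\omega}w\}+O(1).\label{next}
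\end{equation}

Let $\omega$ be good. By Kronecker's theorem, $\omega^0+t\lambda^0\to\omega$ along some sequence $t\to\infty$. Divide (\ref{allt}) by $t^4$ and use (\ref{lead}). In the limit, $v'G_{\omega\omega}v=0$ for $v=d\lambda(V)$, with $V$ as in (\ref{Vform}). These $v$ fill $m^\perp$. Since row and column $l$ of $G_{\omega\omega}$ are zero and $m_l=1$, it follows that $G_{\omega\omega}=0$.

Now divide (\ref{allt}) by $t^3$ instead, and use (\ref{next}). The limit is (\ref{key}), with $Q(v)=-2v'G_{\lambda\omega}v$.
\end{proof}

\subsection*{Step 5: The identity is impossible}

Let $D=\sum_jm_jE_j$ be the gradient of $f$ at $M$. Then $D\in\Lambda_M$, $D\neq0$ and
\begin{equation}
\langle D,M\rangle=m'\lambda(M)=0.\label{orth}
\end{equation}
Take $V\in\Lambda_M$ orthogonal to $D$. For small $s$, let $V_s$ be the unique element of $\Lambda_{M+sD}$ with $d\lambda(V_s)=d\lambda(V)$. It is smooth in $s$, and $V_s-V$ lies in the kernel of $d\lambda$. So its derivative at $s=0$ is $[\eta,M]$ for some $\eta\in\fk$.

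By (\ref{key}) with $Y=M+sD$, $d^2f(V_s,V_s)$ is constant. Hence, $d^2f([\eta,M],V)=0$. Because $f$ is invariant under conjugation by $O(p)$, the derivative of its gradient in the direction $[\eta,M]$ is $[\eta,D]$. Thus,
\begin{equation}
0=\langle[\eta,D],V\rangle=\langle\eta,[D,V]\rangle.\label{zero}
\end{equation}
On the other hand, differentiating $[M+sD,V_s]_\circ=0$ gives
\begin{equation}
[D,V]_\circ=-[M,[\eta,M]]_\circ.\label{DV}
\end{equation}
The inner product of (\ref{DV}) with $\eta$ is $\langle\eta,[D,V]\rangle=-|[\eta,M]|^2$. By (\ref{zero}), $[\eta,M]=0$, and then (\ref{DV}) gives $[D,V]_\circ=0$. This is trivially true for $V=D$ as well, so
\begin{equation}
[D,V]_\circ=0\quad\text{for all }V\in\Lambda_M.\label{comm}
\end{equation}

Write $M=e\wedge x+K$, with $K=M_\circ$ and $x\perp e$. Since $M$ is cyclic, $x,Kx,...,K^{p-1}x$ is a basis of $e^\perp$. The space $\Lambda_M$ contains $M$, $K$ and $M^3$.

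Let $D=e\wedge y+D_\circ$, with $y\perp e$. With $V=M-K$, (\ref{comm}) reads $x\wedge y=0$, so $y=c_0x$ for a constant $c_0$. Then $W=D-c_0M$ lies in $\fk$, and (\ref{comm}) shows that $W$ commutes with $V_\circ$ for all $V\in\Lambda_M$. In particular, it commutes with $K$ and with
$$(M^3)_\circ=K^3+x\wedge Kx.$$
Hence, $W$ commutes with $x\wedge Kx$, and it preserves the plane spanned by $x$ and $Kx$. Both $Wx$ and $Kx$ are orthogonal to $x$, so $Wx=c_1Kx$. Applying powers of $K$ gives $W=c_1K$.

Since $p\geq3$, the vector $K^2x$ is not in this plane. Therefore, $c_1=0$ and $D=c_0M$. By (\ref{orth}), $D=0$, which is a contradiction. This proves Proposition \ref{p3}.

\section*{References}

Amari, S. (1987) ``Differential geometry of a parametric family of invertible linear systems -- Riemannian metric, dual affine connections, and divergence,'' \emph{Mathematical Systems Theory}, 20, 53-82.
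\\[1.4mm]
Brillinger, D. R. (1962) ``Examples bearing on the definition of fiducial probability with a bibliography,'' \emph{Annals of Mathematical Statistics}, 33, 1349-1355.
\\[1.4mm]
D'Alessandro, D., and Sheller, B. (2019) ``On K-P sub-Riemannian problems and their cut locus,'' arXiv:1904.12063.
\\[1.4mm]
Fisher, R. A. (1930) ``Inverse probability,'' \emph{Proceedings of the Cambridge Philosophical Society}, 26, 528-535.
\\[1.4mm]
Guillemin, V., and Sternberg, S. (1983) ``On collective complete integrability according to the method of Thimm,'' \emph{Ergodic Theory and Dynamical Systems}, 3, 219-230.
\\[1.4mm]
Hanzon, B., and Peeters, R. L. M. (2000) ``Balanced parametrizations of stable SISO all-pass systems in discrete time,'' \emph{Mathematics of Control, Signals, and Systems}, 13, 240-276.
\\[1.4mm]
Holland, P. W. (1973) ``Covariance stabilizing transformations,'' \emph{Annals of Statistics}, 1, 84-92.
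\\[1.4mm]
Hougaard, P. (1984) ``Parameter transformations in multiparameter nonlinear regression models,'' Preprint 1984 No. 2, Institute of Mathematical Statistics, University of Copenhagen.
\\[1.4mm]
Jurdjevic, V. (2001) ``Hamiltonian point of view of non-Euclidean geometry and elliptic functions,'' \emph{Systems and Control Letters}, 43, 25-41.
\\[1.4mm]
Killip, R., and Kozhan, R. (2017) ``Matrix models and eigenvalue statistics for truncations of classical ensembles of random unitary matrices,'' \emph{Communications in Mathematical Physics}, 349, 991-1027.
\\[1.4mm]
Larsson, R. (2024) ``Confidence distributions for the autoregressive parameter,'' \emph{The American Statistician}, 78, 58-65.
\\[1.4mm]
Larsson, R. (2025) ``Confidence distributions for the parameters in an autoregressive process,'' arXiv:2503.07064.
\\[1.4mm]
Nualart, D. (2006) \emph{The Malliavin Calculus and Related Topics, 2nd ed.}, Berlin: Springer.
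\\[1.4mm]
Pawitan, Y., and Lee, Y. (2021) ``Confidence as likelihood,'' \emph{Statistical Science}, 36, 509-517.
\\[1.4mm]
Ravishanker, N., Melnick, E. L., and Tsai, C.-L. (1990) ``Differential geometry of ARMA models,'' \emph{Journal of Time Series Analysis}, 11, 259-274.
\\[1.4mm]
Reinhart, B. L. (1959) ``Foliated manifolds with bundle-like metrics,'' \emph{Annals of Mathematics}, 69, 119-132.
\\[1.4mm]
Schweder, T., and Hjort, N. L. (2016) \emph{Confidence, Likelihood, Probability}, New York: Cambridge University Press.
\\[1.4mm]
Tanaka, F., and Komaki, F. (2003) ``The sectional curvature of AR model manifolds,'' \emph{Tensor}, 64, 131-143.
\\[1.4mm]
Thimm, A. (1981) ``Integrable geodesic flows on homogeneous spaces,'' \emph{Ergodic Theory and Dynamical Systems}, 1, 495-517.
\\[1.4mm]
Tukey, J. W. (1957) ``Some examples with fiducial relevance,'' \emph{Annals of Mathematical Statistics}, 28, 687-695.
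\\[1.4mm]
Xie, M., and Singh, K. (2013) ``Confidence distribution, the frequentist distribution estimator of a parameter: a review,'' \emph{International Statistical Review}, 81, 3-39.

\end{document}
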